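\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\ra}{\rightarrow}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning Juntas from Multiple Random Oracles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the task of recovering a Boolean function of $k$ unknown variables out of $n$ from random examples supplied by several biased product distributions. A theorem of Arpe and Mossel states that $t$ distributions whose biases are at least $\gamma$ apart allow this to be done in time $n^{k/t}\poly(n,2^k,\gamma^{-k})$. We give a short proof of the full theorem, including its sample bound and the case of unknown biases. The learner is one greedy loop run on one sample. Its analysis rests on a partial fraction expansion and Hoeffding's inequality. We do not have to locate roots of polynomials, simulate oracles for restrictions, or estimate biases.
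\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Call a variable \emph{relevant} to $f:\{-1,1\}^n\ra\{-1,1\}$ if flipping it changes the value of $f$ on some input, and call $f$ a \emph{$k$-junta} if it has at most $k$ relevant variables. Learning juntas from random examples is a basic model of feature selection~\cite{BL97}. Under the uniform distribution, the algorithms of~\cite{MOS04,Val12} beat exhaustive search, but they still take time $n^{\Omega(k)}$. The obstacle is that $f$ may be uncorrelated with every small set of variables.

Arpe and Mossel~\cite{AM08} discovered that this cannot happen for many biases at once, and they proposed to give the learner several sources of examples. For $r\in(-1,1)$, an \emph{$r$-biased oracle} returns independent examples $(x,f(x))$ in which the bits $x_i$ are independent with mean $r$. Their explanation of why some correlation is \emph{nonzero} takes a few lines. Most of their work goes into turning it into a learning algorithm, and this is the part that we simplify.

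\subsection{Our Results}

Let $\deg(f)$ be the degree of $f$ as a real multilinear polynomial. For $S\subseteq[n]=\{1,\ldots,n\}$, the \emph{$r$-biased Fourier coefficient} of $f$ at $S$ is $\hat f(S,r)=\E[f(x)\prod_{i\in S}(x_i-r)/\sqrt{1-r^2}]$, where $x$ is $r$-biased. The structural result of Arpe and Mossel reads as follows.

\begin{theorem}[{\cite[Theorem 1]{AM08}}]\label{thm:structure}
Suppose that $f:\{-1,1\}^n\ra\{-1,1\}$ is not constant, that $s,t$ are positive integers with $st\geq\deg(f)$, and that $r_1,\ldots,r_t\in(-1,1)$ are distinct. Then $\hat f(S,r_j)\neq0$ for some $j\in[t]$ and some $S$ with $1\leq|S|\leq s$.
\end{theorem}

We obtain it along the way to their main theorem:

\begin{theorem}[{\cite[Theorem 3 and Section 6]{AM08}}]\label{thm:main}
Let $k,s,t$ be positive integers with $st\geq k$, and let $\alpha,\gamma,\delta\in(0,1]$. Suppose that $r_1,\ldots,r_t\in[-1+\alpha,1-\alpha]$ are pairwise at least $\gamma$ apart. There is an algorithm that, given the $r_j$-biased oracles for any $k$-junta $f$, finds the relevant variables and the truth table of $f$ with probability at least $1-\delta$. It draws
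\[m=\poly\bigl(\log n,\,2^k,\,(1/\gamma)^k,\,(1/\alpha)^s,\,\log(1/\delta)\bigr)\]
examples, takes time $n^s\cdot\poly(m,n)$, and does not need to know the biases.
\end{theorem}

Taking $s=\lceil k/t\rceil$ and constant $\alpha$ gives the bound in the abstract. Taking $s=1$ and $t=k$ gives~\cite[Theorem 2]{AM08}.

\subsection{Our Methods}

We keep two observations from~\cite{AM08}. Biased Fourier coefficients are rescaled Taylor coefficients, and a non-constant Boolean function remains non-constant when all variables of its polynomial are set equal. From there, the proof in~\cite{AM08} takes three further steps, each of which we replace.

\paragraph{Finding a large coefficient.}
Arpe and Mossel derive a higher-order Russo formula and then select an oracle whose bias is far from the real parts of the multiple complex roots of a certain polynomial. We instead use partial fractions to write a nonzero integer as a linear combination of low-level coefficients taken from \emph{all} oracles. The weights are small, so some coefficient is large (Lemma~\ref{lem:interpolation}).

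\paragraph{From one relevant variable to all of them.}
Arpe and Mossel adapt a reduction of~\cite{MOS04} that runs the learner on restrictions of $f$, whose oracles are simulated by rejection sampling. We multiply $f$ by the indicator of a subcube. The product is again a $k$-junta, and its values on the original sample are known. Thus the same bound and the same sample serve in every round. Applied to the indicator alone, the bound also shows that the sample contains the whole truth table.

\paragraph{Unknown biases.}
Arpe and Mossel estimate the biases and devote a section to the resulting perturbation of the Fourier basis. We center an example by subtracting a second example from the same oracle. This has exactly the right expectation, so there is no perturbation to analyze (Lemma~\ref{lem:correlation}).

\medskip
The first two changes also close two gaps in the original argument. (All our references are to the arXiv version of~\cite{AM08}; we have not compared the journal version.) The proof of its Lemma~6 bounds the first nonvanishing derivative of $r\mapsto\E[f]$ from below. This requires distance from all roots of that derivative, while the hypothesis only controls roots of the first derivative of multiplicity at least $s$. For $f=x_1x_2$ and $s=2$ there is no such root, yet the derivative $2r$ can be arbitrarily small. Also, the reduction in its Proposition~2 costs a factor $(1/\alpha)^k$, whereas the theorem allows only $\poly((1/\alpha)^s)$. The proof below gives the theorem as stated.

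\subsection{Related Work}

The closest earlier work is~\cite{AM08} itself, and we know of no other proof of Theorem~\ref{thm:main}. Our tools are classical. Identity~(\ref{eqn:chakalov}) is Chakalov's expansion of a divided difference, see de Boor~\cite[Equation~(40)]{dB05}, and our bound on its weights is the usual recurrence for divided differences. We prove both. Subtracting an independent copy is the standard symmetrization device of probability theory. Looking for new variables inside subcubes defined by the known ones is the idea behind the reduction of Mossel, O'Donnell, and Servedio~\cite{MOS04}.

A neighboring line of work uses a single distribution whose biases are perturbed at random, independently in each coordinate. Kalai and Teng~\cite{KT08} learn decision trees in this model, and they also work with the expansion~(\ref{eqn:taylor}). For juntas, see further~\cite{BDM19,CK25,CMM25}. These results depend on the randomness of the biases. They do not cover Theorem~\ref{thm:main}, in which the biases are adversarial and shared by all coordinates.

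\subsection{Organization of this Paper}

Section~\ref{sec:prelim} sets up notation and the statistic that we estimate. Section~\ref{sec:large} shows that this statistic is large for some oracle. Section~\ref{sec:learning} gives the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:further} treats a single oracle of generic bias.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation}

From now on we recode bits and labels by $b\mapsto(1+b)/2$, so that Boolean functions map $\{0,1\}^n$ to $\{0,1\}$. This preserves degrees and relevant variables. Let $\mu_p$ be the distribution on $\{0,1\}^n$ with independent bits of mean $p$. The $j$-th oracle then samples from $\mu_{p_j}$ with $p_j=(1+r_j)/2$, and the hypotheses of Theorem~\ref{thm:main} give
\begin{equation}\label{eqn:hyp}
st\geq k,\qquad p_j(1-p_j)\geq\alpha/4,\qquad |p_j-p_{j'}|\geq\gamma/2\quad(j\neq j')\;.
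\end{equation}
For $J\subseteq[n]$, a \emph{$J$-cell} is a subcube $C\subseteq\{0,1\}^n$ obtained by fixing the variables in $J$. Its indicator $\one_C$ is a product of one factor $x_i$ or $1-x_i$ for each $i\in J$.

\subsection{Taylor Coefficients}

We identify a Boolean function $F$ with its unique multilinear polynomial. If $R$ is its set of relevant variables, then $F$ is a sum of indicators of $R$-cells. So the polynomial has integer coefficients and involves only variables in $R$. Expanding it around $(p,\ldots,p)$ defines numbers $F_S(p)$ by
\begin{equation}\label{eqn:taylor}
F(x)=\sum_{S\subseteq[n]}F_S(p)\prod_{i\in S}(x_i-p)\;,
\end{equation}
and $F_S(p)=0$ unless $S\subseteq R$. Differentiating with respect to $x_i$ and setting all variables equal to $z$ gives, for every $p$,
\begin{equation}\label{eqn:diagonal}
(\partial_iF)(z,\ldots,z)=\sum_{S\ni i}F_S(p)\,(z-p)^{|S|-1}\;.
\end{equation}

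\subsection{Sampling Taylor Coefficients}

For independent $x,y\sim\mu_p$, put
\[c(F,S,p)=\E\Bigl[F(x)\prod_{i\in S}(x_i-y_i)\Bigr]\;.\]
The quantity in brackets lies in $[-1,1]$ and can be computed without knowing $p$.

\begin{lemma}\label{lem:correlation}
We have $c(F,S,p)=(p(1-p))^{|S|}F_S(p)$. In particular, if $c(F,S,p)\neq0$, then every variable in $S$ is relevant to $F$.
\end{lemma}
\begin{proof}
Averaging over $y$ gives $c(F,S,p)=\E[F(x)\prod_{i\in S}(x_i-p)]$. Substitute~(\ref{eqn:taylor}). The factors $x_i-p$ are independent with mean $0$ and variance $p(1-p)$, so only the term indexed by $S$ survives.
\end{proof}

The first line of this proof also shows that for $S\neq\emptyset$, the coefficient $\hat f(S,r_j)$ of Section~\ref{sec:intro} is a positive multiple of $c(f,S,p_j)$, and hence of $f_S(p_j)$.

\begin{fact}[Hoeffding~\cite{Hoe63}]\label{fct:hoeffding}
The average of $N$ independent random variables with values in $[-1,1]$ differs from its expectation by $\epsilon$ or more with probability at most $2e^{-N\epsilon^2/2}$.
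\end{fact}

\section{Some Oracle Reveals a New Variable}\label{sec:large}

We first show that a nonzero integer polynomial of degree less than $st$ cannot nearly vanish to order $s$ at $t$ separated points.

\begin{lemma}\label{lem:interpolation}
Let $0<\rho\leq1$, and let $p_1,\ldots,p_t$ be real numbers that are pairwise at least $2\rho$ apart. Let $h\in\mathbb Z[z]$ be nonzero of degree $d<st$, and write $h(z)=\sum_\ell h_{j,\ell}(z-p_j)^\ell$ for each $j$. Then $|h_{j,\ell}|\geq\rho^d$ for some $j\in[t]$ and some $\ell<s$.
\end{lemma}
\begin{proof}
Since $d<st$, the polynomial $\prod_j(z-p_j)^s$ has a monic divisor $Q$ of degree $d+1$. By induction on $d$, every such $Q$ satisfies
\begin{equation}\label{eqn:partial}
\frac1{Q(z)}=\sum_{j=1}^t\sum_{\ell=0}^{s-1}\frac{\lambda_{j,\ell}}{(z-p_j)^{\ell+1}}
\qquad\text{for some weights with}\quad\sum_{j,\ell}|\lambda_{j,\ell}|\leq\rho^{-d}\;.
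\end{equation}
Indeed, this is trivial if $Q$ is a power of one linear factor. Otherwise $Q$ has roots $p\neq q$, and we apply the induction hypothesis to both fractions in
\[\frac1{Q(z)}=\frac1{p-q}\left(\frac{z-q}{Q(z)}-\frac{z-p}{Q(z)}\right).\]
The total weight is at most $(2\rho)^{-1}\cdot2\rho^{-(d-1)}=\rho^{-d}$.

Now multiply~(\ref{eqn:partial}) by $h(z)$ and let $z\ra\infty$. The left side is $b/z+O(z^{-2})$, where $b$ is the leading coefficient of $h$. On the right, $h(z)/(z-p_j)^{\ell+1}$ is a polynomial plus $h_{j,\ell}/z+O(z^{-2})$. Comparing the coefficients of $1/z$ yields
\begin{equation}\label{eqn:chakalov}
b=\sum_{j=1}^t\sum_{\ell=0}^{s-1}\lambda_{j,\ell}\,h_{j,\ell}\;.
\end{equation}
Since $|b|\geq1$, one of these $h_{j,\ell}$ has absolute value at least $\rho^d$.
\end{proof}

Every non-constant Boolean function supplies a nonzero integer polynomial.

\begin{lemma}\label{lem:nonzero}
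If $g:\{0,1\}^n\ra\{0,1\}$ is not constant, then for some relevant variable $i$ the polynomial $(\partial_ig)(z,\ldots,z)$ is nonzero.
\end{lemma}
\begin{proof}
The polynomial $g(z,\ldots,z)$ takes an integer value at $z=0$. At $z=1/2$ it equals the average of $g$ over the cube, which lies strictly between $0$ and $1$. So its derivative $\sum_i(\partial_ig)(z,\ldots,z)$ is nonzero, and only relevant variables contribute to this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Lemma~\ref{lem:nonzero}, some $h(z)=(\partial_if)(z,\ldots,z)$ is nonzero. Its degree is less than $st$, so it is not divisible by $(z-p_j)^s$ for some $j$. By~(\ref{eqn:diagonal}), $f_S(p_j)\neq0$ for some $S\ni i$ with $|S|\leq s$.
\end{proof}

For the learning theorem, assume~(\ref{eqn:hyp}) and put
\[\tau=(\alpha/4)^s(\gamma/8)^k\;.\]

\begin{proposition}\label{prop:new}
Let $f$ be a $k$-junta with set of relevant variables $R$, let $J\subseteq R$, and let $C$ be a $J$-cell on which $f$ is not constant. Then there are $j\in[t]$ and $S\not\subseteq J$ with $|S|\leq s$ such that $|c(\one_Cf,S,p_j)|\geq\tau$.
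\end{proposition}
\begin{proof}
Let $g$ arise from $f$ by fixing the variables in $J$ as in $C$. The Boolean function $F=\one_Cf$ has the multilinear polynomial $\one_C\cdot g$, which involves only variables in $R$. Apply Lemma~\ref{lem:nonzero} to $g$ to get a variable $i\in R\setminus J$. Then
\[h(z)=(\partial_iF)(z,\ldots,z)=z^u(1-z)^{|J|-u}\,(\partial_ig)(z,\ldots,z)\;,\]
where $u$ variables are fixed to $1$ in $C$. So $h$ is a nonzero integer polynomial of degree less than $k\leq st$. By Lemma~\ref{lem:interpolation} with $\rho=\gamma/4$ and by~(\ref{eqn:diagonal}), there are $j\in[t]$ and $\ell<s$ with
\[\Bigl|\sum_{S\ni i,\ |S|=\ell+1}F_S(p_j)\Bigr|\geq(\gamma/4)^k\;.\]
Only subsets of $R$ contribute, so one of at most $2^k$ terms has $|F_S(p_j)|\geq(\gamma/8)^k$. This $S$ contains $i\notin J$, and Lemma~\ref{lem:correlation} gives $|c(F,S,p_j)|\geq\tau$.
\end{proof}

\section{Learning All Relevant Variables from One Sample}\label{sec:learning}

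We may assume $s,t\leq k$, by lowering $s$ and discarding oracles if necessary. The algorithm draws
\[N=\bigl\lceil8\tau^{-2}\ln(3^{k+1}tn^s/\delta)\bigr\rceil\]
pairs of examples from each oracle. Let $\tilde c(C,S,j)$ be the average of $\one_C(x)f(x)\prod_{i\in S}(x_i-y_i)$ over the $N$ pairs $(x,y)$ from oracle $j$. Starting from $J=\emptyset$, the algorithm does the following.

\begin{quote}
While some $J$-cell $C$ contains two examples with different labels, pick such a cell, maximize $|\tilde c(C,S,j)|$ over all $j\in[t]$ and all $S\not\subseteq J$ with $|S|\leq s$, and replace $J$ by $J\cup S$. Abort if $|J|>k$.

When the loop ends, output $J$ and the label seen in each $J$-cell.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of examples is
\[m=2tN=O\Bigl(k\,(4/\alpha)^{2s}(8/\gamma)^{2k}\bigl(k+s\log n+\log(1/\delta)\bigr)\Bigr)\;.\]
Each round enlarges $J$, so there are at most $k+1$ rounds. There are at most $n^s$ nonempty sets of size at most $s$, so the running time is $n^s\cdot\poly(m,n)$.

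Let $R$ be the set of relevant variables of $f$. We claim that with probability at least $1-\delta$ the sample has both of the following properties.
\begin{itemize}
\item[(a)] $|\tilde c(C,S,j)-c(\one_Cf,S,p_j)|<\tau/2$ for every $J\subseteq R$, every $J$-cell $C$, every $j\in[t]$, and every $S$ with $1\leq|S|\leq s$.
\item[(b)] Every $R$-cell contains an example.
\end{itemize}
Property~(a) consists of at most $3^ktn^s$ conditions, listed independently of the sample. By Fact~\ref{fct:hoeffding}, each fails with probability at most $2e^{-N\tau^2/8}$. Property~(b) is trivial if $R=\emptyset$. Otherwise, the indicator of an $R$-cell $D$ is a non-constant $k$-junta. Proposition~\ref{prop:new}, applied to this junta with $J=\emptyset$, gives $j$ and $S$ with
\[\tau\leq|c(\one_D,S,p_j)|\leq\mu_{p_j}(D)\;.\]
So each of the at most $2^k$ cells $D$ is missed with probability at most $(1-\tau)^N\leq e^{-N\tau^2/8}$. The total failure probability is at most $3^{k+1}tn^se^{-N\tau^2/8}\leq\delta$, as claimed.

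Assume (a) and (b). We show by induction that $J\subseteq R$ throughout, so that the algorithm does not abort. In any round, $f$ is not constant on the chosen cell $C$. By Proposition~\ref{prop:new} and~(a), the maximizing pair $(S,j)$ has $|\tilde c(C,S,j)|>\tau/2$. By~(a) again, $c(\one_Cf,S,p_j)\neq0$. Since $\one_Cf$ depends only on variables in $R$, Lemma~\ref{lem:correlation} gives $S\subseteq R$.

When the loop ends, all examples in any one $J$-cell have the same label. A $J$-cell is a union of $R$-cells. On each of these $f$ is constant, and by~(b) each contains an example. Hence $f$ is constant on every $J$-cell and equals the label seen there. Thus $J=R$, and the output is the truth table of $f$.
\end{proof}

\section{Further Results and Open Problems}\label{sec:further}

The same algorithm recovers~\cite[Theorem 4]{AM08}: for each $k$, a single oracle suffices unless its bias lies in a finite set. To see this, note that the polynomial $h$ in the proof of Proposition~\ref{prop:new} is determined by a Boolean function of $k$ variables and the choice of one variable. So it belongs to a finite set $H_k$ of nonzero polynomials that does not depend on $n$. By~(\ref{eqn:diagonal}) and Lemma~\ref{lem:correlation}, $c(F,\{i\},p)=p(1-p)h(p)$. If $p\in(0,1)$ is not a root of any member of $H_k$, the conclusion of Proposition~\ref{prop:new} therefore holds with $s=t=1$ and
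\[\tau=p(1-p)\min_{h\in H_k}|h(p)|>0\;.\]
The correctness proof in Section~\ref{sec:learning} uses~(\ref{eqn:hyp}) only through that conclusion. So $k$-juntas are learnable from $\mu_p$ in time $\poly(n,\log(1/\delta))$ times a factor that depends only on $k$ and $p$.

Arpe and Mossel ask whether $o(k)$ oracles suffice for learning in polynomial time. Our argument does not decide this. The condition $d<st$ in Lemma~\ref{lem:interpolation} cannot be relaxed, since for rational $p_j$ an integer multiple of $\prod_j(z-p_j)^s$ violates the conclusion.

\end{document}
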